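# CALIBRATION UNDER BEST-OF-N WITH AN INTRANSITIVE JUDGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Does the quadratic reach of Best-of-N calibration survive when a pairwise judge replaces the score? With a score and conditionally i.i.d. candidates, exact calibration of a fixed predictor at budgets $1,\dots,K$ controls its error up to budgets of order $K^2$. We study the pairwise rule in which each new candidate challenges the current champion. Over judges that ignore presentation order and declare no draws, the worst-case horizon is $K^{\gamma_\star+o(1)}$, where $1.63<\gamma_\star<1.64$. Matching upper and lower bounds express $\gamma_\star$ through the supremum of the arguments of tournament Laplacian eigenvalues. At any smaller power of $K$, calibration error vanishes. At any larger power, a model calibrated at all $K$ known budgets can be almost always confident and wrong. If the champion survives draws, the horizon falls to $K^{1+o(1)}$. Requiring a challenger to beat every former champion restores the quadratic horizon, even with draws, at an expected cost of at most two comparisons per candidate.

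## 1 INTRODUCTION

A pairwise judge says which of two answers it prefers. To choose among $N$ answers, one can keep a champion and let each new answer challenge it (Jiang et al., 2023). We call this rule the *ladder*. If the judge compares scores, the ladder is exactly Best-of-N. Language-model judges, however, produce preference cycles (Xu et al., 2025). How much of the calibration theory for Best-of-N depends on the absence of such cycles?

For score-based selection, Anonymous (2026) shows that calibration at budgets $1,\dots,K$ keeps the error small for $N\ll K^2$, and that this scale is sharp. We show that this guarantee cannot be extended to the ladder with general judges. A slightly perturbed rock–paper–scissors cycle, present on a small share of prompts, can hide a nearly total failure at budget $K^{1.67}$. Larger cyclic patterns bring the failure earlier. Their effect is nevertheless limited, provided that the judge is *neutral*: it ignores presentation order and always names a winner.

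**Theorem** (Informal; see Thms. 1 and 2). *Consider the ladder with a neutral judge and conditionally i.i.d. candidates. In the worst case, exact calibration of a fixed predictor at budgets $1,\dots,K$ extends to budget $K^{\gamma_\star+o(1)}$ and no further. Here $\gamma_\star=2-2\phi_\star/\pi$, where $\phi_\star$ is the supremum of the arguments of the eigenvalues of weighted tournament Laplacians. Moreover, $1.63<\gamma_\star<1.64$.*

The details of the rule matter. If the judge may declare a draw and the champion then stays, the exponent drops to $1$ (Cor. 2). There is also a simple repair. In the *gauntlet*, a challenger must beat all former champions. Calibration of this rule at $K$ budgets gives error $O(\sqrt N/K)$, with or without draws (Thm. 3). These procedures all coincide for score-based judges with random tie-breaking, yet their worst-case exponents are $1.63\ldots$, $1$ and $2$.

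The proofs rest on the spectrum of the champion's Markov chain. A score makes this spectrum real, and cycles open it into a wedge. The angle of the wedge determines how well high powers can be approximated by polynomials of low degree. The main difficulties are to bound this angle, and to control the non-normality of the chain, uniformly in the number of possible answers.

**Related Work.** The closest result is the bound $d_{K,N}$ of Anonymous (2026), whose calibration framework we adopt. Fitas (2026) derives the same quantity as the exact ambiguity in Best-of-N accuracy. Both arguments need a scalar rank, and their quadratic scale goes back to Newman and Rivlin (1976). The ladder is the ping-pong chain of social choice (Laslier, 1997). The gauntlet is the greedy construction of a Banks winner (Banks, 1985; Hudry, 2004). We know of no earlier calibration bound for either rule under general judges.

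For a Laplacian on $m$ states, Dmitriev and Dynkin (1946) bound eigenvalue arguments by $\pi/2-\pi/m$. Agaev and Chebotarev (2005) bound imaginary parts using the inequality of Pick (1922), and compute the circulant examples that we use. Neither bound gives a dimension-free acute angle, which Thm. 2 supplies for tournaments.

The effect of a corner on polynomial inequalities is due to Szegő (1925). Faber expansions of matrix functions are standard; see Toh and Trefethen (1999) for their link with resolvents, and Cowal et al. (2025) and Chen et al. (2026) for recent uses. We also use the score inequality of Landau (1953) and the determinant inequality of Carleman (1921).

**Organization.** Sec. 2 defines judges, selection rules and the spectral angle. Sec. 3 determines the horizon of the ladder, Sec. 4 treats draws and the gauntlet, and Sec. 5 discusses what remains open. Apps. A to D complete the proofs.

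## 2 CALIBRATION UNDER PAIRWISE SELECTION

Given a random prompt $X=x$, the candidates $Z_1,Z_2,\dots$ are i.i.d. with law $Q_x$ on a standard Borel space. Each has a correctness label $Y\in\{0,1\}$ and a report $C\in[0,1]$. The report is a fixed function of the candidate's own features.

A *judge* is a measurable function $W_x(z,z')\in[0,1]$, the probability that challenger $z'$ beats incumbent $z$. Verdicts are independent given the candidates. We always assume
$$W_x(z,z')+W_x(z',z)\le1. \tag{1}$$
The missing mass is the probability of a draw, and the judge is *neutral* if equality holds everywhere. Any comparison procedure becomes neutral when one randomizes the presentation order and settles draws by a fair coin.

**Definition 1** (Selection rules). The first candidate is the initial champion. Under the *ladder*, a later candidate becomes champion if it beats the current champion. Under the *gauntlet*, it becomes champion if it beats the current champion and all former ones. At budget $N$, each rule returns its champion after $N$ candidates.

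For the rule under discussion, write $\mathbb E_N$ for expectation over the prompt and the returned candidate. For measurable tests $h:[0,1]\to[-1,1]$, put
$$\theta_{N,h}=\mathbb E_N[(Y-C)h(C)],\qquad \mathrm{ECE}_N=\sup_h|\theta_{N,h}|.$$
Full calibration at budget $N$ means $\mathrm{ECE}_N=0$.

**Definition 2** (Horizon). Fix a rule, a class of judges and $\tau\in(0,1)$. The horizon $H_K(\tau)$ is the largest $N$ such that every model fully calibrated at $1,\dots,K$ has $\mathrm{ECE}_n\le\tau$ for all $n\le N$.

**Replacement Rates.** For a judge $W$ and a finite measure $Q$, let $a(z)=\int W(z,z')\,Q(dz')$. With continuous scores and a probability measure $Q$, this rate is uniform on $[0,1]$. In general, the following form of Landau's inequality remains.

**Lemma 1** (Replacement rates). *Let $t\ge0$.*

(i) *If $W$ is neutral, then $Q(a\le t)\le2t$ and $\int(1-a)_+\,dQ\le1/2$.*

(ii) *If $Q$ is a probability measure and Eq. (1) holds, then $Q(a\ge1-t)\le2t$ and $\int a\,dQ\le1/2$.*

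*Proof.* Let $E$ have mass $u$. By symmetry, $\iint_{E\times E}W\le u^2/2$, with equality for neutral judges. For (i), apply $\int_Ea\ge u^2/2$ to $\{a\le t\}$ and to $\{a<1\}$, using $u-u^2/2\le1/2$. For (ii), apply $\int_Ea\le u^2/2+u(1-u)$ to $\{a\ge1-t\}$ and to the whole space. □

**The Spectral Angle.** Suppose that there are finitely many candidate types, with probabilities $q_1,\dots,q_m>0$ and judge $(W_{ij})$. The type of the ladder's champion is a Markov chain with transition matrix $T=I-L$, where
$$(Lf)_i=\sum_jW_{ij}q_j(f_i-f_j). \tag{2}$$
Its law at budget $N$ is $q^\top T^{N-1}$. For neutral $W$, we call $L$ a *tournament Laplacian*. Define
$$\phi_\star=\sup|\arg\lambda|,\qquad \gamma(\phi)=2-\frac{2\phi}{\pi},\qquad \gamma_\star=\gamma(\phi_\star), \tag{3}$$
where $\lambda$ ranges over the nonzero eigenvalues of tournament Laplacians of all sizes.

## 3 THE LADDER AT SCALE

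We first show that $\gamma_\star$ separates vanishing error from nearly maximal error. We then estimate its value.

### 3.1 Matching Error Bounds

**Theorem 1** (Extrapolation threshold). *Consider the ladder with neutral judges.*

(i) *For each $0<\gamma<\gamma_\star$ there is $A_\gamma$ such that every model fully calibrated at $1,\dots,K$ satisfies*
$$\mathrm{ECE}_N\le\exp\{A_\gamma\log^3(eN)-KN^{-1/\gamma}\}\qquad(N\ge1). \tag{4}$$

(ii) *For each $\gamma>\gamma_\star$ and $0<\epsilon<1/2$ there is $B_{\gamma,\epsilon}$ with the following property. For every $K\ge1$, some model with constant report $C=1-\epsilon$ is fully calibrated at $1,\dots,K$ and has*
$$\mathbb E_NY\le\epsilon,\qquad \mathrm{ECE}_N\ge1-2\epsilon\qquad(N\ge B_{\gamma,\epsilon}K^\gamma). \tag{5}$$
*This model has finitely many prompts and an almost surely deterministic judge. The judge is score-based on prompts of total probability at least $1-\epsilon$.*

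*Proof.* Part (i) is proved in App. B. For (ii), we combine a common prompt that fails at large budgets with rare cyclic prompts that cancel its error at the known budgets.

*Choice of a mode.* Choose a tournament Laplacian with an eigenvalue $\lambda$ of argument $\phi\in(0,\pi/2)$, where $\gamma(\phi)<\gamma$. After a small perturbation (Lem. 2), a corresponding eigenvector $f$ has $q^\top f\ne0$. Scale it so that $q^\top f=1-\lambda$.

Add a type $0$ that loses to all other types. Put $f_0=1$ and $F=\max_{0\le i\le m}|f_i|$.

*Cyclic prompts.* For $s\in[0,1]$ and a complex number $\xi$ with $|\xi|=1$, define a prompt with type probabilities $(1-s,sq)$ and
$$\mathbb P(Y=1\mid\text{type }i)=1-\epsilon+\frac\epsilon F\operatorname{Re}(\xi f_i)\in[0,1].$$
The extended vector $f$ is an eigenvector of this prompt's Laplacian, with eigenvalue $s\lambda$. At type $0$, this follows from $s(f_0-q^\top f)=s\lambda$. The initial mean of $f$ is $1-s\lambda$. Hence the mean of $Y-C$ at budget $n$ is
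$$\frac\epsilon F\operatorname{Re}\{\xi(1-s\lambda)^n\}. \tag{6}$$

*The failing prompt.* Set $\kappa=\epsilon^2/(2F)$ and $t=\kappa|\lambda|K^{-\gamma(\phi)}/13$. On this prompt, a candidate is flawed with probability $t$. Flawed candidates are wrong and beat unflawed ones, which are correct with probability $1-\epsilon$. This judge is score-based. The mean of $Y-C$ at budget $n$ is $-(1-\epsilon)v_n$, where $v_n=1-(1-t)^n$.

*Exact cancellation.* For a real polynomial $p(z)=\sum_{n=1}^K\alpha_nz^n$, the corner inequality of Lem. 3 gives
$$\sum_{n=1}^K\alpha_nv_n=p(1)-p(1-t)\le\kappa\max_{s,\xi}\operatorname{Re}\{\xi\,p(1-s\lambda)\}.$$
By separation in $\mathbb R^K$, the vector $(v_n/\kappa)_{n\le K}$ lies in the convex hull of the compact set of vectors $(\operatorname{Re}\{\xi(1-s\lambda)^n\})_{n\le K}$. By Eq. (6), some finite mixture of cyclic prompts therefore has mean residual $\epsilon v_n/(F\kappa)$ for every $n\le K$.

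Give this mixture probability $M/(1+M)$ and the failing prompt probability $1/(1+M)$, where
$$M=(1-\epsilon)F\kappa/\epsilon\le\epsilon/2.$$
The mean residual vanishes at $1,\dots,K$. Since $C$ is constant, this is full calibration. Also $\mathbb E_NY\le e^{-tN}+M$, which is at most $\epsilon$ once $N\ge t^{-1}\log(2/\epsilon)$.

*Deterministic verdicts.* Give each candidate an independent uniform tag in $[0,1)$. For types $i<j$, let $u$ be the sum of the two tags modulo one. Type $j$ wins if $u<W_{ij}$, and type $i$ wins if $u\ge1-W_{ji}$. Within a type, the larger tag wins. Conditional on the incumbent's tag and both types, $u$ is uniform, so the chain of types is unchanged. □

### 3.2 A Fractional Extrapolation Scale

Thm. 1 gives superlinear extrapolation only if $\phi_\star<\pi/2$. The next result determines the angle to within one degree.

**Theorem 2** (Angle of tournament Laplacians). *We have*
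$$\frac2\pi\le\tan\phi_\star<0.655. \tag{7}$$

*Proof sketch.* Circular tournaments give the lower bound. For the upper bound, neutrality shows that $\operatorname{Re}\lambda$ is the average replacement rate under the squared left eigenvector. We test the imaginary part of the eigenvalue equation against the weight $(2\operatorname{Re}\lambda-a)_+$, whose mass is controlled by Lem. 1. The Fourier series of $|\sin|$ then reduces the estimate to one variable. App. C gives the full proof. □

**Corollary 1** (Horizon of the ladder). *For neutral judges and each fixed $\tau\in(0,1)$,*
$$H_K(\tau)=K^{\gamma_\star+o(1)},\qquad 1.63<\gamma_\star\le2-\frac2\pi\arctan\frac2\pi=1.6390\ldots$$

*Proof.* If $\gamma'<\gamma<\gamma_\star$, the bound in Eq. (4) tends to zero uniformly for $N\le K^{\gamma'}$. Eq. (5) with $1-2\epsilon>\tau$ gives the converse. The numerical bounds follow from Eq. (7). □

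## 4 DRAWS AND A QUADRATIC REPAIR

Neutrality forces every pair of candidates to interact. Draws allow long cycles without shortcuts, and these remove almost all of the extrapolation.

**Corollary 2** (Horizon with draws). *For the ladder with judges satisfying only Eq. (1), the conclusion of Thm. 1(ii) holds for every $\gamma>1$. Thus $H_K(\tau)=K^{1+o(1)}$ for each $\tau\in(0,1)$.*

*Proof.* Take $m\ge3$ equally likely types. Let $i+1$ beat $i$ modulo $m$, and let all other pairs draw. Then $L$ has the eigenvalue $(1-e^{-2\pi\mathrm i/m})/m$, whose argument $\phi=\pi/2-\pi/m$ gives $\gamma(\phi)=1+2/m$. The construction in Thm. 1(ii) uses only Eq. (1), so it applies with $m$ large. Finally, $H_K(\tau)\ge K$ by definition. □

The gauntlet avoids this loss because its probability of accepting a challenger can only decrease over time.

**Theorem 3** (Quadratic horizon of the gauntlet). *There is a universal constant $A$ such that, for every judge satisfying Eq. (1), full calibration under the gauntlet at $1,\dots,K$ implies*
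$$\mathrm{ECE}_N\le A\sqrt N/K\qquad(N\ge1). \tag{8}$$
*The rule can be run with at most $2N$ comparisons in expectation.*

*Proof sketch.* Conditional on the sequence of champions, the number of champions is a pure birth chain, whose spectrum is real. Lem. 1 bounds its averaged resolvent. We integrate this bound against the error of a localized polynomial approximation to $z^N$. See App. D. □

For score-based judges, the gauntlet is Best-of-N. The examples of Anonymous (2026, Rem. 1 and Thm. 7) have error approaching $1/2$ as $N/K^2\to\infty$. Hence the gauntlet has $H_K(\tau)=\Theta_\tau(K^2)$ for every $\tau<1/2$.

## 5 CONCLUSION AND DISCUSSION

Once scores are replaced by comparisons, the calibration horizon depends on how the maximum is computed. The ladder has exponent $\gamma_\star$ for neutral judges and exponent $1$ with draws. The gauntlet retains exponent $2$.

We have not found a closed form for $\gamma_\star$. We conjecture that circular tournaments are asymptotically extremal, so that $\tan\phi_\star=2/\pi$. All our results are worst-case statements under exact population calibration of the returned answer. We do not treat estimated moments, or audits that also record the comparison history.

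## A LEMMAS FOR THE CONSTRUCTION

**Lemma 2** (Visible modes). *Fix positive probabilities $q$ and a finite judge $W$ satisfying Eq. (1). Arbitrarily close to $W$ there is another such judge for which every eigenvector $f$ of $L$ has $q^\top f\ne0$. It can be taken neutral if $W$ is neutral.*

*Proof.* Move $W$ along the segment toward the neutral judge that prefers the larger index. Consider the determinant with rows $q^\top T^{n-1}$, $1\le n\le m$. It is a polynomial in the segment parameter.

At the far end, the partial sums of row $n$ are $(q_1+\dots+q_i)^n$, so the determinant is nonzero by Vandermonde's formula. It therefore vanishes at only finitely many points of the segment. At any other point, an eigenvector with $q^\top f=0$ would be annihilated by $m$ independent rows, which is impossible. □

Eigenvalues are continuous in $W$, so this perturbation preserves a strict inequality $\gamma(\arg\lambda)<\gamma$.

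**Lemma 3** (Corner inequality, after Szegő). *Let $\arg\lambda=\phi\in(0,\pi/2)$ and $\gamma=\gamma(\phi)$. For every real polynomial $p$ of degree at most $K$ and every $0\le t\le|\lambda|K^{-\gamma}$,*
$$|p(1)-p(1-t)|\le\frac{13\,tK^\gamma}{|\lambda|}\max_{0\le s\le1}|p(1-s\lambda)|.$$

*Proof.* Normalize the maximum to one and set $g(\zeta)=p(1-|\lambda|\zeta)$. Since $p$ is real, $|g|\le1$ on both segments $[0,e^{\pm\mathrm i\phi}]$. Bernstein's growth bound for a segment gives $|g|\le(3+\sqrt{10})^K<7^K$ on the unit disk.

The segments cut the disk into two sectors, each of opening at most $\pi\gamma$. A rotation and a power map $\zeta\mapsto w$ send either sector to the right half-disk, with $|w|\le|\zeta|^{1/\gamma}$. There the harmonic measure of the circular arc is $\frac4\pi\operatorname{Re}\arctan w\le\frac4\pi|w|$.

Subharmonicity of $\log|g|$ now gives $|g|\le7^{4/\pi}<12$ for $|\zeta|\le K^{-\gamma}$. Apply the Schwarz lemma to $g-g(0)$ on this disk. □

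## B PROOF OF THE EXTRAPOLATION BOUND

We prove Thm. 1(i). Thm. 2, which is proved independently, gives $\pi/6<\phi_\star<\pi/5$. Since Eq. (4) weakens as $\gamma$ decreases, we may assume that $\gamma=\gamma(\psi)$ with $\phi_\star<\psi\le\pi/5$. Put
$$\Sigma=\{re^{\mathrm i\theta}:0\le r\le3/2,\ |\theta|\le\psi\}.$$
The symbol $c$ denotes positive constants depending only on $\psi$. Unmarked matrix norms are operator norms on $\ell^\infty$.

### B.1 A Dimension-Free Resolvent Bound

**Lemma 4** (Resolvent bound). *Every tournament Laplacian satisfies*
$$\|(L-\zeta)^{-1}\|\le\exp\{c\log^3(e+1/|\zeta|)\}\qquad(\zeta\notin\Sigma).$$

*Proof. Large modulus.* As in Agaev and Chebotarev (2005), the matrix $S=L+\mathbf 1q^\top$ is stochastic, and $L\mathbf 1=0$ gives $L^n=LS^{n-1}$. Thus $\|L^n\|\le2$. For $|\zeta|\ge3/2$, the Neumann series bounds the resolvent by $4$.

*Factorization.* Fix $0<r<3/2$ and put $\ell=\log(e+1/r)$. Work on the domain
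$$\Omega_r=\{\zeta:r/2<|\zeta|<2r,\ |\arg\zeta|>\phi_\star\}.$$
Here $|a_i-\zeta|\ge\sin(\pi/12)(a_i+|\zeta|)\ge(a_i+|\zeta|)/4$. Lem. 1(i) gives
$$\sum_i\frac{q_i}{|a_i-\zeta|}\le4\int_0^1\frac{du}{u/2+r/2}\le8\ell. \tag{9}$$
Let $D=\operatorname{diag}(a_i)$, $E=\operatorname{diag}\big(\sqrt{q_i/(a_i-\zeta)}\big)$ and $B=EWE$. Then $L-\zeta=(I-WE^2)(D-\zeta)$, so
$$(L-\zeta)^{-1}=(D-\zeta)^{-1}\{I+WE(I-B)^{-1}E\}.$$
By Eq. (9), both $\|E\|_{\infty\to2}$ and $\|WE\|_{2\to\infty}$ are at most $\sqrt{8\ell}$, and the Frobenius norm obeys $\|B\|_F\le8\ell$. In particular,
$$\|(L-\zeta)^{-1}\|\le\frac4{|\zeta|}\{1+8\ell\,\|(I-B)^{-1}\|_{2\to2}\}. \tag{10}$$

*A regularized determinant.* The function $\Delta(\zeta)=\det(I-B)e^{\operatorname{tr}B}$ is analytic on $\Omega_r$. It has no zeros there, by the definition of $\phi_\star$. Apply $s\le e^{(s^2-1)/2}$ to all singular values of $I-B$, and then to all but the smallest. This gives Carleman's inequalities
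$$|\Delta|\le e^{\|B\|_F^2/2},\qquad |\Delta|\,\|(I-B)^{-1}\|_{2\to2}\le e^{(1+\|B\|_F^2)/2}. \tag{11}$$

It remains to bound $|\Delta|$ from below. At $\zeta=-r$, the matrix $B$ is similar to $(D+r)^{-1}W\operatorname{diag}(q)$. That matrix is nonnegative, with row sums at most $1/(1+r)$. The eigenvalues $b_j$ of $B$ therefore satisfy $|b_j|\le1/(1+r)$, and Schur's inequality gives $\sum_j|b_j|^2\le64\ell^2$. Hence
$$-\log|\Delta(-r)|\le\sum_j\sum_{n\ge2}\frac{|b_j|^n}n\le64\ell^2\{1+\log(1+1/r)\}\le128\ell^3.$$

By Eq. (11), $33\ell^2-\log|\Delta|$ is positive and harmonic on $\Omega_r$. Harnack's inequality bounds it by $c\ell^3$ on the compact arc $|\zeta|=r$, $|\arg\zeta|\ge\psi$. The constant does not depend on $r$, because the domains are dilates of one another. Eqs. (10) and (11) finish the proof. □

### B.2 Approximation at a Corner

Let $G=1-\Sigma$. This compact convex set contains $[0,1]$, and by Lem. 4 it contains the spectrum of $T$. Since $2\cos\psi>3/2$, all of $G\setminus\{1\}$ lies in the open unit disk.

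Let $\Psi$ map $\{|w|>1\}$ conformally onto $\mathbb C\setminus G$, fixing infinity, and let $\mathcal G=\log|\Psi^{-1}|$ be the Green function. We claim that, for $0<\delta\le2$ and $|w|=e^\delta$,
$$|\Psi'(w)|\le c/\delta,\qquad|\Psi(w)-1|\ge\delta^2/4,\qquad|\Psi(w)|\le1+c\delta^\gamma. \tag{12}$$

The first bound is Cauchy's estimate. For the second, $\mathcal G$ is at most the Green function of $[0,1]$, so $\cosh\mathcal G(z)\le|z|+|z-1|\le1+2|z-1|$.

For the third, the map $u=(z-1)^{1/\gamma}$ sends the exterior of $G$ near $1$ onto a half-disk. There $\mathcal G$ is positive and harmonic, and vanishes on the diameter. Reflection and Hopf's lemma give $\operatorname{Re}u\le c\,\mathcal G$ on a smaller half-disk. If $|z|\ge1$ and $|z-1|\le1$, then $|\arg(z-1)|\le2\pi/3$, and hence $|\arg u|\le5\pi/12$. Thus $|z-1|^{1/\gamma}\le c\,\mathcal G(z)$ for $|z|\ge1$ near $1$. By compactness this holds on all of $\{|z|\ge1,\ \mathcal G\le2\}$, which proves Eq. (12).

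The Faber polynomials $F_k$ of $G$ have degree $k$ and generating function $\Psi'(w)/(\Psi(w)-z)=\sum_{k\ge0}F_k(z)w^{-k-1}$ (Suetin, 1998). Consequently
$$\Psi'(w)(\Psi(w)-T)^{-1}=\sum_{k\ge0}F_k(T)w^{-k-1}\qquad(|w|>1).$$
Take $\delta=N^{-1/\gamma}$. Cauchy's estimate on $|w|=e^\delta$, with Lem. 4 and Eq. (12), gives
$$\|F_k(T)\|\le\exp\{c\log^3(eN)+k\delta\}.$$
Cauchy's integral formula on $|w|=e^{2\delta}$ gives $T^{N-1}=\sum_kb_kF_k(T)$, where
$$b_k=\frac1{2\pi\mathrm i}\oint\Psi(w)^{N-1}w^{-k-1}\,dw,\qquad|b_k|\le ce^{-2k\delta}.$$
Keep the terms with $k<K$ and take real parts. We obtain real coefficients $\alpha_1,\dots,\alpha_K$, independent of the tournament, with
$$\Big\|T^{N-1}-\sum_{n=1}^K\alpha_nT^{n-1}\Big\|\le\varepsilon:=\exp\{c\log^3(eN)-KN^{-1/\gamma}\}. \tag{13}$$

### B.3 General Candidate Laws

Fix a prompt $x$ and a test $h$. Draw $m$ candidates from $Q_x$ and regard their indices as equally likely types. Apply Eq. (13) to this finite tournament and the vector of values $(Y-C)h(C)$.

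In $n$ draws, an index repeats with probability at most $n^2/m$. Given that no index repeats, the drawn candidates are i.i.d. from $Q_x$. Average over the $m$ candidates, let $m\to\infty$, and then average over prompts. This gives
$$\Big|\theta_{N,h}-\sum_{n=1}^K\alpha_n\theta_{n,h}\Big|\le\varepsilon.$$
Calibration makes the sum vanish, and Eq. (4) follows. □

## C PROOF OF THE ANGLE BOUND

*Circular tournaments.* Take an odd number $m\ge3$ of equally likely types. Let $j$ beat $i$ when $j-i\in\{1,\dots,(m-1)/2\}$ modulo $m$. The vector $f_j=e^{-2\pi\mathrm ij/m}$ has eigenvalue
$$\lambda=\frac12+\frac{\mathrm i}{2m}\cot\frac\pi{2m}.$$
Letting $m\to\infty$ proves $\tan\phi_\star\ge2/\pi$. The case $m=3$ is rock–paper–scissors, with angle $\pi/6$ and exponent $5/3$.

*The left eigenvector.* Nonzero real eigenvalues of $L$ are positive, because $T$ is stochastic. So let $\lambda=\alpha+\mathrm i\beta$ with $\beta>0$, and write a left eigenvector as $(q_ig_i)$. Since $L\mathbf 1=0$, we have $\sum_iq_ig_i=0$. Substituting $W_{ji}=1-W_{ij}$ turns the eigenvalue equation into
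$$(\lambda-a_i)g_i=\sum_jW_{ij}q_jg_j. \tag{14}$$
Write $g_i=\sqrt{p_i}\,e^{\mathrm i\vartheta_i}$. Multiply Eq. (14) by $q_i\bar g_i$, sum, and take real parts. Neutrality gives
$$\sum_iq_i(\alpha-a_i)p_i=\frac12\Big|\sum_iq_ig_i\Big|^2=0.$$
In particular, $\alpha>0$.

Rescaling $q$ multiplies $\lambda$ and $a$ by the same factor. We may therefore drop the condition $\sum_iq_i=1$, and assume that $\alpha=1/2$ and $\sum_iq_ip_i=1$. Put $\omega_i=(1-a_i)_+$. The last identity and Lem. 1(i) give
$$\sum_iq_i\omega_ip_i\ge\frac12,\qquad\sum_iq_i\omega_i\le\frac12. \tag{15}$$

*Removing the phases.* Let $k=\pi/2$ and $\sigma_{ij}=k|\sin(\vartheta_i-\vartheta_j)|$. Write $\langle F_{ij}\rangle=\sum_{i,j}q_iq_jF_{ij}$. The Fourier series
$$k|\sin\vartheta|=1-\sum_{n\ge1}\frac{2\cos2n\vartheta}{4n^2-1}$$
shows that every real vector $u$ satisfies
$$\langle u_iu_j\sigma_{ij}\rangle\le\Big(\sum_iq_iu_i\Big)^2. \tag{16}$$

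Multiply Eq. (14) by $q_i\omega_i\bar g_i$, sum, and take imaginary parts. By Eq. (15), Cauchy–Schwarz and neutrality,
$$\frac{k\beta}2\le\langle W_{ij}\omega_i\sqrt{p_ip_j}\,\sigma_{ij}\rangle\le\langle W_{ij}\omega_i^2\sigma_{ij}\rangle^{1/2}\Big(\tfrac12\langle p_ip_j\sigma_{ij}\rangle\Big)^{1/2}.$$
Eq. (16) with $u=p$ then yields
$$(\pi\beta)^2\le8\langle W_{ij}\omega_i^2\sigma_{ij}\rangle. \tag{17}$$

Set $\nu_{ij}=\min(\omega_i,\omega_j)^2$. Integrating Eq. (16) over the indicators $u_i=\mathbf 1\{\omega_i^2>t\}$ gives $\langle\nu_{ij}\sigma_{ij}\rangle\le\langle\nu_{ij}\rangle$. On the nonnegative remainder $\omega_i^2-\nu_{ij}$, use $\sigma_{ij}\le k$. Thus
$$\langle W_{ij}\omega_i^2\sigma_{ij}\rangle\le\tfrac12\langle\nu_{ij}\rangle+k\Big(\sum_iq_ia_i\omega_i^2-\tfrac12\langle\nu_{ij}\rangle\Big). \tag{18}$$

Let $\omega(x)$, $x>0$, be the decreasing rearrangement of $(\omega_i)$ with respect to $q$, extended by zero. Then $\frac12\langle\nu_{ij}\rangle=\int x\,\omega(x)^2dx$. Also $a_i\omega_i^2=(1-\omega_i)\omega_i^2$. Eqs. (17) and (18) become
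$$(\pi\beta)^2\le8k\int_0^\infty\omega(x)^2\{b(x)-\omega(x)\}\,dx,\qquad b(x)=1-\frac{k-1}kx. \tag{19}$$

*A scalar maximization.* Define $M(b)=\max_{w\ge0}\{w^2(b-w)-0.09w\}$. This vanishes for $b\le0.6$. For $0.6<b\le1$, the maximizer $w$ increases from $0.3$ to $w_1=(1+\sqrt{0.73})/3$, and
$$b=\tfrac32w+0.045/w,\qquad M(b)=\tfrac12w^3-0.045w.$$
Changing variables gives
$$\int_{0.6}^1M(b)\,db=\Big[\tfrac3{16}w^4-0.045w^2+0.045^2\log w\Big]_{0.3}^{w_1}=0.01417\ldots$$
Since $\int\omega\le1/2$, Eq. (19) implies
$$(\pi\beta)^2\le8k\Big(0.045+\frac k{k-1}\cdot0.0142\Big)<1.057.$$
Therefore $\beta/\alpha=2\beta<\frac2\pi\sqrt{1.057}<0.6546$. This proves Thm. 2. □

## D PROOF FOR THE GAUNTLET

In this section, $c$ denotes universal constants.

### D.1 Reduction to a Birth Chain

Fix a prompt and let $\chi_1,\chi_2,\dots$ be the successive champions. After $j$ champions, a challenger is accepted with probability
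$$A_j=\int\prod_{i\le j}W(\chi_i,z)\,Q(dz),\qquad A_0=1.$$
If $A_j=0$, the sequence ends, and we set all later $A_i$ to zero. Otherwise $\chi_{j+1}$ has the normalized law $Q_j\propto\prod_{i\le j}W(\chi_i,\cdot)\,Q$. Its waiting time is geometric with parameter $A_j$ and is independent of its value.

The ratio $\rho_j=A_{j+1}/A_j$ is the replacement rate of $\chi_{j+1}$ under $Q_j$. Conditional on $\chi_1,\dots,\chi_j$, Lem. 1(ii) therefore gives
$$\mathbb E\rho_j\le\tfrac12,\qquad\rho_j\text{ is stochastically dominated by }\mathrm{Unif}[\tfrac12,1]. \tag{20}$$
Compare each challenger with the oldest champion first, and stop at its first failure. The expected number of comparisons per challenger is at most $\sum_{j\ge0}\mathbb EA_j\le2$.

Given the whole sequence $\chi$, the number $J_n$ of champions after $n$ candidates is a pure birth chain with $J_0=0$. Multiplying the generating functions of the waiting times gives
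$$\mathbb P(J_n=j\mid\chi)=\frac1{2\pi\mathrm i}\oint z^n\frac{A_0\cdots A_{j-1}}{\prod_{i=0}^j(z-1+A_i)}\,dz$$
on any contour that winds once around $[0,1]$.

Let $F(z)=z^N-p(z)$, where $\deg p\le K$. Multiply the last formula by the value of $(Y-C)h(C)$ at $\chi_j$, sum over $j\ge1$, and average over champions and prompts. The result is $\theta_{n,h}$ for $n\ge1$ and zero for $n=0$. Calibration thus removes every term of $p$, and
$$\mathrm{ECE}_N\le\frac1{2\pi}\oint|F(1-\zeta)|\,\mathcal R(\zeta)\,|d\zeta|,\qquad\mathcal R(\zeta)=\mathbb E\sum_{j\ge0}\frac1{|A_j-\zeta|}\prod_{i<j}\frac{A_i}{|A_i-\zeta|}. \tag{21}$$

### D.2 The Averaged Resolvent

**Lemma 5** (Averaged resolvent). *If $r=|\zeta|$ and $\eta=\operatorname{dist}(\zeta,[0,1])>0$, then $\mathcal R(\zeta)\le c\,r^7/\eta^8$.*

*Proof. A bound from any state.* Let $y\in[0,1]$ be the point nearest to $\zeta$, so that $y,\eta\le r$. For $a\ge0$, define
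$$d(a)=\eta+|a-y|,\qquad I(a)=\exp\Big(4\int_0^a\frac{du}{d(u)}\Big),\qquad v(a)=\frac{2I(a)}{d(a)}=\frac{I'(a)}2.$$
The function $v$ is increasing, since $(\log v)'=(4-d')/d>0$ almost everywhere. For $a\in[0,1]$ we have $d(a)\le2|a-\zeta|$. Eq. (20) therefore gives
$$1+a\,\mathbb Ev(a\rho_j)\le1+2\int_{a/2}^av\le I(a)\le|a-\zeta|\,v(a).$$
By induction on the number of terms, the series in Eq. (21), restarted at any state with $A_j=a$, has conditional expectation at most $v(a)$. Direct integration gives
$$v(12r)=2\,d(0)^4d(12r)^3/\eta^8\le c\,r^7/\eta^8.$$

*The initial descent.* Let $\kappa$ be the first $j$ with $A_j\le12r$. It is finite almost surely, because $\mathbb EA_j\le2^{-j}$. For $j\le\kappa$, put $\Pi_j=\prod_{i<j}A_i/(A_i-r)$.

The function $U(a)=2-12r/(a+12r)$ is increasing and concave, with values in $[1,2]$. For $a>12r$,
$$U(a)-U(a/2)=\frac{6ra}{(a+12r)(a/2+12r)}\ge\frac{2r}a\ge\frac raU(a).$$
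By Jensen's inequality and Eq. (20), the process $\Pi_jU(A_j)$ stopped at $\kappa$ is a nonnegative supermartingale. Hence $\mathbb E\Pi_\kappa\le2$.

The terms with $j<\kappa$ sum to at most $\sum_{j<\kappa}\Pi_j/(A_j-r)=(\Pi_\kappa-1)/r$. Restarting at $\kappa$ gives $\mathcal R(\zeta)\le1/r+2v(12r)\le c\,r^7/\eta^8$. □

### D.3 A Localized Approximation

Put $\delta=N^{-1/2}$. We may assume $K\delta\ge1$, since otherwise Eq. (8) is trivial. Fix a real even Schwartz function $\varphi$ with integral one and Fourier transform supported in $[-1,1]$. Let $f(\theta)=\cos^{2N}(\theta/2)$. Then
$$\int_{\mathbb R}\varphi(u)f(\theta-u/K)\,du$$
is an even trigonometric polynomial of degree at most $K$. It therefore equals $p(\cos^2(\theta/2))$ for a polynomial $p$ with $\deg p\le K$.

Write $\|x\|$ for the distance from $x$ to $2\pi\mathbb Z$. For $|y|\le2\delta$,
$$|f(x+\mathrm iy)|=\{1+\sinh^2(y/2)-\sin^2(x/2)\}^N\le c\,e^{-\|x\|^2/(\pi\delta)^2}.$$
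Cauchy's estimate gives $|f'(x+\mathrm i\delta)|\le c\,\delta^{-1}(1+\|x\|/\delta)^{-17}$. Shifting $x$ by at most $|u|/K$ changes $1+\|x\|/\delta$ by a factor of at most $1+|u|$. Integrate $f(\theta)-f(\theta-u/K)$ against $\varphi$, with $\theta=x+\mathrm i\delta$. For $|x|\le\pi$, this yields
$$|F(1-\zeta)|\le\frac c{K\delta}(1+|x|/\delta)^{-17},\qquad\zeta=\sin^2\frac{x+\mathrm i\delta}2. \tag{22}$$

These points $\zeta$ trace the ellipse $|\zeta|+|1-\zeta|=\cosh\delta$. On it,
$$\eta\ge\delta^2/4,\qquad r\le c(\delta+|x|)^2,\qquad|d\zeta|\le c(\delta+|x|)\,dx.$$
Substituting Lem. 5 and Eq. (22) into Eq. (21) gives
$$\mathrm{ECE}_N\le\frac c{K\delta}\int_{-\pi}^{\pi}(1+|x|/\delta)^{-2}\,\frac{dx}\delta\le\frac{c\sqrt N}K.$$
This proves Thm. 3. □
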